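\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathscr{F}}
\title{A Short Proof of Value-at-Risk Rates for Least-squares Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Value-at-Risk (VaR) of an option portfolio is often computed from values fitted by regression. The main theorem of Chen, Sit and Wong (2019) states a convergence rate for a LASSO fit, a rate for a least-squares fit, and a comparison of the two. We replace its proof by one elementary lemma on quantiles. With the regularity condition imposed on the error that the original proof uses, the lemma gives the LASSO rate in a stronger form. It also shows that the least-squares rate holds exactly when the bias due to early exercise is of that order, and so proves this rate for European portfolios. The theorem cannot be proved in full as printed: the least-squares rate fails for a Bermudan claim, and the comparison can hold only vacuously. We prove both under explicit additional conditions.
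\end{abstract}

\section{Introduction}
A bank or an insurer that holds options must report an extreme quantile of its position at a risk horizon $t_1$. The quantity behind this Value-at-Risk (VaR) is the future portfolio value
\begin{equation}\label{eq:value}
\operatorname*{ess\,sup}_{\tau}\E(Z_\tau\mid\F_{t_1}),
\end{equation}
where $Z$ is the discounted payoff and $\tau$ ranges over exercise strategies. In practice \eqref{eq:value} has to be estimated, and one needs to know how far the estimation error moves the quantile.

Gordy and Juneja (2010) answered this question for nested simulation. A cheaper estimate comes from the least-squares Monte Carlo (LSM) method of Longstaff and Schwartz (2001). See Cl\'ement et al.\ (2002) for its convergence, and Bauer et al.\ (2009) and Broadie et al.\ (2015) for its use in risk measurement. Its error, however, grows with the number of basis functions. Chen, Sit and Wong (2019), hereafter CSW, therefore added the LASSO penalty of Tibshirani (1996) and called the resulting method LLSM.

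The main result of CSW, their Theorem 4, concerns the VaR errors of LLSM and LSM. We know of no proof other than theirs. It establishes almost sure convergence of the backward recursion through four lemmas and imports a LASSO error bound. It then expands, in turn, a tail probability, its inverse and a density. The present paper uses a single estimate of the distribution function for each rate.

\subsection{Summary of Contributions}
\begin{enumerate}
\item \textbf{A short proof.} Theorem \ref{thm:main} contains the LLSM rate of CSW and determines the LSM error up to $\OO(N^{-1})$, where $N$ is the number of paths. Its whole proof is Appendix A.3, which uses no convergence result for the recursion, no LASSO theory and no other theorem of this paper. The ingredients are familiar. The Chebyshev step appears in Giles and Haji-Ali (2019), and the double integral in Gordy and Juneja (2010). The leading term is the quantile sensitivity of Gouri\'eroux et al.\ (2000) and Hong (2009). Our observation is that these suffice.
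\item \textbf{Limits of the original statement.} We do not prove the theorem of CSW as printed, because it is false. Section 3 shows that its regularity condition must refer to the error on one path, that the LSM rate can fail even then, and that the comparison needs other hypotheses.
\item \textbf{Corrected statements.} As supplements, we recover the LSM rate for Bermudan portfolios under a margin condition, and all three assertions for European portfolios with a growing basis.
\end{enumerate}

\subsection{Organization of the Paper}
Section 2 fixes notation and states the results. Section 3 gives the counterexamples and Section 4 concludes. Appendix A contains the proofs, and Appendix B verifies the examples.

\section{Methodology}
\subsection{Preliminaries and Notation}
Let $t_1<T_1<\dots<T_L$, where $T_1,\dots,T_L$ are the exercise dates; $L=1$ is the European case. The risk factors form a Markov chain $X_{t_1},X_1,\dots,X_L$ with filtration $(\F_j)$. The discounted payoff $Z_j$ is a square-integrable function of $X_j$, and $\ell_j\in\mathbb R^M$ collects the first $M$ basis functions evaluated at $X_j$. For $j=t_1$ we read $j+1$ as $1$. Coefficients $b=(b_1,\dots,b_{L-1})$ define an exercise rule with cash flows
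\[
Y_L(b)=Z_L,\qquad Y_j(b)=Z_j\ind_{\{Z_j\ge b_j\cdot\ell_j\}}+Y_{j+1}(b)\ind_{\{Z_j<b_j\cdot\ell_j\}}.
\]
The true coefficients $a_{t_1}$ and $a=(a_1,\dots,a_{L-1})$ satisfy the regression model
\begin{equation}\label{eq:model}
Y_{j+1}(a)=a_j\cdot\ell_j+\epsilon_j,\qquad \E(\epsilon_j\mid\F_j)=0,\qquad j=t_1,1,\dots,L-1.
\end{equation}
Here, as usual in regression, we understand the zero mean of the errors conditionally. From $N$ independent paths, marked by superscripts $[i]$, LLSM computes backwards in time
\[
\hat a_j\in\operatorname*{arg\,min}_{x\in\mathbb R^M}\Big\{\sum_{i=1}^N\big(Y^{[i]}_{j+1}(\hat a)-x\cdot\ell^{[i]}_j\big)^2+\lambda\|x\|_1\Big\}.
\]
LSM is the case $\lambda=0$ and carries an asterisk. The true and fitted values on a typical path are
\[
U=a_{t_1}\cdot\ell^{[1]}_{t_1},\qquad \hat U=\hat a_{t_1}\cdot\ell^{[1]}_{t_1},\qquad \hat U^*=\hat a^*_{t_1}\cdot\ell^{[1]}_{t_1}.
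\]
Fix $\alpha\in(0,1)$ and put $q(V)=\inf\{y:\Pr(V>y)<\alpha\}$. CSW define the VaR of $V$ as $q(V)$ minus the initial portfolio value. With $v=q(U)$, the two VaR errors are therefore
\[
\Err_N=q(\hat U)-v,\qquad \Err_N^*=q(\hat U^*)-v.
\]

We keep the numbering of CSW for their conditions.
\begin{itemize}[leftmargin=3em]
\item[(A1)] The basis is total in $\mathcal L^2\{\sigma(X_j)\}$.
\item[(A2)] The basis is linearly independent in that space.
\item[(A3)] The errors in \eqref{eq:model} are i.i.d.\ across paths and have finite variance.
\item[(A4)] The Gram matrices $A_j=N^{-1}\sum_i\ell^{[i]}_j\ell^{[i]\top}_j$ have non-singular limits.
\item[(A5)] Let $S_0$ be the support of $a_j$ and $s_0=|S_0|$. There is $\phi_0>0$ such that $\|x_{S_0}\|_1^2\le s_0\,x^\top A_jx/\phi_0^2$ whenever $\|x_{S_0^c}\|_1\le3\|x_{S_0}\|_1$.
\item[(A6)] (For a random variable $W$ and all large $N$.) The pair $(U,W)$ has a density $g_N(u,w)$, twice differentiable in $u$, with $|\partial_u^mg_N(u,w)|\le p_{m,N}(w)$ and $\sup_N\int(1+w^4)p_{m,N}(w)\,dw<\infty$ for $m=0,1,2$.
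\end{itemize}
Condition (A6) is applied to the scaled pricing errors
\begin{equation}\label{eq:W}
W=\sqrt N(U-\hat U),\qquad W^*=\sqrt N(U-\hat U^*).
\end{equation}
CSW print $W$ and $W^*$ as averages of these errors over the paths, but the first line of the proof of their Lemma 6 uses \eqref{eq:W}. Section 3.1 shows that both rates are false with the averaged definition.

Let $g$ be the density of $U$, and put $\kappa=s_0\log M/\phi_0^2$, with $s_0$ and $\phi_0$ taken at $t_1$. Throughout, $g(v)$ and $\kappa$ are bounded away from zero. The first requirement is implicit in CSW, who divide by $g(v)$. The second is automatic for fixed $M\ge2$. It also holds for a growing normalized basis, by (A5) applied to a coordinate vector.

Theorem 4 of CSW assumes (A1)--(A4), $\Pr(Z_j=a_j\cdot\ell_j)=0$, $\lambda=\OO(\log M/N)$, $\lambda=o(N)$, and (A6) for $W$ and $W^*$. With the factors involving $g$ absorbed into the constants, it asserts:
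\begin{itemize}[leftmargin=3em]
\item[(S1)] $\Err_N=\OO(\sqrt{\kappa/N})+\OO(\kappa/N)+o(N^{-1})$;
\item[(S2)] $\Err_N^*=\OO(M/N)$;
\item[(S3)] $\Err_N/\Err_N^*\to0$ if $N=o(M^2/\kappa+2M+\kappa)$.
\end{itemize}
Below, $c$ and $C$ denote positive constants that do not depend on $N$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Convergence Results for Valuation}
Let $\X$ be the $N\times M$ design matrix at $t_1$, let $H$ be the orthogonal projection onto its column space, and let $\epsilon$ be the vector of errors at $t_1$. Put $\Delta_i=Y_1^{[i]}(\hat a^*)-Y_1^{[i]}(a)$. Then $\hat U^*-U=(H\epsilon)_1+(H\Delta)_1$. Since $\E(\epsilon\mid\X)=0$,
\begin{equation}\label{eq:beta}
\beta_N(u):=\E(\hat U^*-U\mid U=u)=\E\{(H\Delta)_1\mid U=u\}.
\end{equation}
We call $\beta_N$ the \emph{exercise bias}. It comes only from wrong exercise decisions, and it vanishes if $L=1$. Under (A6) we use the version computed from $g_N$, which is continuous near $v$.

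The two theorems of this subsection serve only to repair (S2) and (S3). Each needs a new condition.
\begin{itemize}[leftmargin=3em]
\item[(A7)] For some constants $\sigma$ and $K$, we have $\E(e^{t\epsilon_{t_1}}\mid X_{t_1})\le e^{\sigma^2t^2/2}$ for all $t$, and $\E U^4\le K$. With probability at least $1-KN^{-2}$, the matrix $A_{t_1}$ satisfies (A5) and has diagonal entries at most $K^2$.
\item[(A8)] For some positive constants $K$ and $\rho$, all $|Z_j|$ and $\|\ell_j\|$ are at most $K$, and $\Pr(|Z_j-x\cdot\ell_j|\le t)\le Kt$ whenever $1\le j<L$, $t>0$ and $\|x-a_j\|\le\rho$.
\end{itemize}

\begin{theorem}\label{thm:mse}
Let $L=1$, let $M\ge2$ vary with $N$, assume (A7), and take $\lambda=10K\sigma\sqrt{N\log M}$. Then
\[
\delta_N^2:=\E(\hat U-U)^2=\OO(\kappa/N),\qquad \delta_N^{*2}:=\E(\hat U^*-U)^2\le\sigma^2M/N.
\]
\end{theorem}
\begin{proof}See Appendix A.1.\end{proof}

\begin{theorem}\label{thm:bias}
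Let $M$ be fixed and assume (A2) and (A8). Then $|\beta_N(U)|\le C/N$ almost surely.
\end{theorem}
\begin{proof}See Appendix A.2.\end{proof}

\begin{remark}
Theorem \ref{thm:mse} follows the standard argument of B\"uhlmann and van de Geer (2011, Chapter 6); see Bellec and Tsybakov (2016) for bounds in expectation. Condition (A8) is a locally uniform form of the margin condition of Belomestny (2011), who evaluates the exercise rule on independent paths. When paths are reused, Woo et al.\ (2018) bound the expected look-ahead bias by $\varepsilon+C_\varepsilon M/N$ for every $\varepsilon>0$. Like them, we leave out one path at a time.
\end{remark}

\subsection{Convergence Results for VaR}
The following is our main result.

\begin{theorem}\label{thm:main}
Assume (A6) for $W$ and $W^*$. Let $L$ and $\lambda\ge0$ be arbitrary, and let $M$ be fixed or vary with $N$.
\begin{enumerate}[(i)]
\item Both $\Err_N$ and $\Err_N^*$ are $\OO(N^{-1/2})$. In particular, (S1) holds.
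\item $\Err_N^*=\beta_N(v)+\OO(N^{-1})$. Hence (S2) holds if and only if $\beta_N(v)=\OO(M/N)$. In particular, it holds for $L=1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix A.3.\end{proof}

\begin{remark}
Together with Theorem \ref{thm:bias}, part (ii) gives (S2) for fixed $M$ and every $L$ under (A2) and (A8). CSW treat the exercise error as $o(N^{-1})$ by appeal to their Theorem 1, which provides no rate.
\end{remark}

Assertion (S3) concerns $M\to\infty$, where $\sqrt N$ is no longer the natural scale. Indeed, if $L=1$, $\X$ has full column rank and the conditional error variance is a constant $\sigma^2>0$, then $\E W^{*2}=\sigma^2M$, so (A6) forces $M$ to be bounded. We therefore scale each error by its root mean square.

\begin{theorem}\label{thm:growing}
In the setting of Theorem \ref{thm:mse}, let $g$ be bounded and Lipschitz, uniformly in $N$.
\begin{enumerate}[(i)]
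\item If $\kappa=o(N)$ and $\sup_ug(u)\E\{(\hat U-U)^2\mid U=u\}=\OO(\delta_N^2)$, then $\Err_N=\OO(\sqrt{\kappa/N})$.
\item If $M=o(N)$ and (A6) holds for $(U-\hat U^*)/\delta_N^*$, then $\Err_N^*=\OO(M/N)$.
\item Suppose that the hypotheses of (i) and (ii) hold and that $|\gamma_N|\ge cM/N$, where $\gamma_N$ is the derivative of $g(u)\E\{(\hat U^*-U)^2\mid U=u\}$ at $u=v$. Then (S3) holds.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix A.4.\end{proof}

\section{Counterexamples}
In Sections 3.1 and 3.2, $\xi,\eta,B,B'$ are independent standard normal variables, $\alpha=1/2$, and $\lambda=0$, a value that the hypotheses of CSW allow.

\subsection{A European Claim}
Let $L=1$, $X_{t_1}=\xi$ and $Z_1=X_1=\xi+B$. Take $M=3$ and the basis $1,x,\psi(x),x^2,x^3,\dots$, where $\psi(x)=x^{-1/5}\ind_{\{x>0\}}$. All hypotheses of CSW hold if $W$ and $W^*$ are the averaged errors. Nevertheless, for large $N$,
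\[
\Err_N=\Err_N^*\le-cN^{-5/12};
\]
see Appendix B.1. Thus (S1) and (S2) both fail with the averaged definition.

\subsection{A Bermudan Claim}
Fix an integer $k\ge2$. Let $L=2$, $S=\xi+B$, and
\[
X_{t_1}=(\xi,\eta),\quad X_1=(S,\eta),\quad X_2=(S+B',\eta),\qquad Z_1=S-|\eta|^k,\quad Z_2=S+B'.
\]
Take the monomial basis, beginning with $1$ and $x_1$, and $M=2$. All hypotheses of CSW hold with the definition \eqref{eq:W}. Nevertheless, for large $N$,
\[
\Err_N^*\ge cN^{-1/2-1/(2k)};
\]
see Appendix B.2. Thus (S2) is false, and the exponent in Theorem \ref{thm:main}(i) cannot be improved.

\subsection{The Comparison}
The hypotheses of CSW put no lower bound on $\lambda$. If they hold in a model for some $\lambda$, they hold in the same model for $\lambda=0$, and then $\Err_N=\Err_N^*$. So (S3) can be true only vacuously, as it is for fixed $M$, when its growth condition is never met.

\section{Conclusion}
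Condition (A6) already places the pricing error at the scale $N^{-1/2}$, and an elementary lemma transfers this scale to the VaR. The faster LSM rate depends only on the exercise bias. An advantage for LLSM appears when the basis grows and the penalty has order $\sqrt{N\log M}$. We have proved this for European portfolios, and have not extended Theorem \ref{thm:growing} to early exercise.

\section*{Appendix A: Proofs of the Theorems}
\subsection*{A.1 Proof of Theorem \ref{thm:mse}}
The paths are exchangeable, so $N\delta_N^{*2}=\E\|H\epsilon\|^2\le\sigma^2\E\operatorname{tr}H\le\sigma^2M$. Likewise $N\delta_N^2=\E\|\X d\|^2$, where $d=\hat a_{t_1}-a_{t_1}$.

Suppose first that $A_{t_1}$ has the properties in (A7), and let $F=\{\|\X^\top\epsilon\|_\infty>\lambda/4\}$. The vector $2\X^\top(\epsilon-\X d)$ is a subgradient of $\lambda\|\cdot\|_1$ at $\hat a_{t_1}$. Taking its inner product with $d$ gives
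\[
\|\X d\|^2\le\epsilon\cdot\X d+\tfrac\lambda2\big(\|d_{S_0}\|_1-\|d_{S_0^c}\|_1\big)
\le\ind_F\|H\epsilon\|\,\|\X d\|+\tfrac\lambda4\big(3\|d_{S_0}\|_1-\|d_{S_0^c}\|_1\big).
\]
Either the last bracket is negative or (A5) applies to $d$. In both cases
\[
\|\X d\|\le\ind_F\|H\epsilon\|+\frac{3\lambda\sqrt{s_0}}{4\phi_0\sqrt N}=\ind_F\|H\epsilon\|+7.5K\sigma\sqrt\kappa.
\]
The sub-Gaussian tail bound gives $\Pr(F\mid\X)\le2M\exp\{-\lambda^2/(32NK^2\sigma^2)\}\le2M^{-2}$. Moreover, $\|H\epsilon\|^2$ is a sum of at most $M$ squares of conditionally sub-Gaussian variables, so $\E(\|H\epsilon\|^4\mid\X)\le16\sigma^4M^2$. By the Cauchy--Schwarz inequality, $\E(\ind_F\|H\epsilon\|^2\mid\X)\le C$.

On the exceptional event of (A7), compare the LASSO objective with its value at $0$ to get $\|\X d\|\le\|\X a_{t_1}+\epsilon\|+\|\epsilon\|$. The right side has fourth moment $\OO(N^2)$, so this event contributes $\OO(1)$ to $\E\|\X d\|^2$. Hence $N\delta_N^2=\OO(1+\kappa)=\OO(\kappa)$.\qed

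\subsection*{A.2 Proof of Theorem \ref{thm:bias}}
Write $|b|=\max_j\|b_j\|$. Sums over $l>j$ end at $L-1$. We use one standard fact about empirical measures $P_n$. If $\psi$ is a bounded measurable function and $\mathcal C$ is the class of intersections of at most $L$ half-spaces in a fixed Euclidean space, then
\begin{equation}\label{eq:vc}
\E\sup_{A\in\mathcal C}|(P_n-P)(\psi\ind_A)|^2\le C/n;
\end{equation}
see van der Vaart and Wellner (1996, Section 2.6 and Theorem 2.14.1).

\medskip\noindent\emph{Step 1: a fixed rule.} Let $\chi_l(b)=\ind_{\{Z_l\ge b_l\cdot\ell_l\}}$. Then
\[
Y_l(a)-Y_l(b)=\{\chi_l(a)-\chi_l(b)\}\{Z_l-Y_{l+1}(a)\}+\{1-\chi_l(b)\}\{Y_{l+1}(a)-Y_{l+1}(b)\}.
\]
Conditioning on $\F_l$ turns $Z_l-Y_{l+1}(a)$ into $Z_l-a_l\cdot\ell_l$. If the two decisions differ, this has modulus at most $K\|b_l-a_l\|$. By iteration and (A8),
\begin{equation}\label{eq:regret}
\E\big|\E\{Y_{j+1}(b)-Y_{j+1}(a)\mid\F_j\}\big|\le C\sum_{l>j}\min\big(\|b_l-a_l\|,\|b_l-a_l\|^2\big).
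\end{equation}

\noindent\emph{Step 2: approximate solutions.} Consider $n$ paths, with empirical measure $P_n$ and Gram matrices $A_j$. Call $b$ a \emph{$k$-solution} if
\[
\big\|P_n[\ell_j\{Y_{j+1}(b)-b_j\cdot\ell_j\}]\big\|\le k/n,\qquad 1\le j<L.
\]
Let $G$ be the event that $A_j\succeq\frac12\E\ell_j\ell_j^\top$ for $j=t_1,1,\dots,L-1$. By (A2) and Hoeffding's inequality, $\Pr(G^c)\le Ce^{-cn}$. Put
\[
\Xi=\max_j\sup_b\big\|(P_n-P)[\ell_j\{Y_{j+1}(b)-a_j\cdot\ell_j\}]\big\|.
\]
The event of stopping at a given date is an intersection of at most $L$ half-spaces in the variables $(Z_l,\ell_l)_l$. So \eqref{eq:vc} gives $\E\Xi^2\le C/n$. By \eqref{eq:model} and \eqref{eq:regret}, a $k$-solution satisfies
$\|A_j(b_j-a_j)\|\le k/n+\Xi+C\sum_{l>j}\|b_l-a_l\|$. Backward induction yields
\begin{equation}\label{eq:close}
|b-a|\le C(\Xi+k/n)\quad\text{on }G.
\end{equation}

\noindent\emph{Step 3: stability.} Let $\Theta(n,k)$ be the set of $k$-solutions with $|b-a|\le\rho$. Let $D_j(n,k)$ be the diameter of its $j$th projection, taken as $0$ if the set is empty. We claim that, for each fixed $k$,
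\begin{equation}\label{eq:diam}
\E D_j(n,k)=\OO(1/n).
\end{equation}
Say that a set of rules \emph{splits} a path at date $l$ if two of its members decide differently there. In that case $|Z_l-b_l\cdot\ell_l|\le KD_l$ for every member $b$. By (A8), an independent path is therefore split at $l$ with probability at most $K^2\E D_l$.

Subtracting the defining relations of two members of $\Theta(n,k)$ gives, on $G$,
\[
D_j(n,k)\le\frac Cn\big(k+\#\{i:\Theta(n,k)\text{ splits path $i$ at some }l>j\}\big).
\]
For a constant $k'$, the set $\Theta(n,k)$ is contained in the set $\Theta(n-1,k+k')$ formed without path $i$, and the latter is independent of that path. Therefore
\[
\E D_j(n,k)\le2\rho\Pr(G^c)+Ck/n+C\sum_{l>j}\E D_l(n-1,k+k').
\]
Backward induction on $j$, for all $k$ at once, proves \eqref{eq:diam}.

\medskip\noindent\emph{Step 4: conclusion.} Apply Steps 2 and 3 to the $n=N-2$ paths $3,\dots,N$, and let $\tilde a$ be their LSM estimate. By exchangeability,
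\[
\E\{(H\Delta)_1\mid\text{path }1\}=\E\{H_{11}\Delta_1+(N-1)H_{12}\Delta_2\mid\text{path }1\}.
\]
As $|H_{1i}|\le1$ and $|\Delta_i|\le2K$, the event $G^c$ contributes $\OO(Ne^{-cN})$. On $G$ we have $H_{11}=\OO(1/N)$ and $(N-1)H_{12}=\omega+\OO(1/N)$, where $\omega=\ell_{t_1}^{[1]\top}A_{t_1}^{-1}\ell_{t_1}^{[2]}$ is bounded. It remains to bound $\E(\ind_G\,\omega\Delta_2\mid\text{path }1)$.

On $G$ the estimate $\hat a^*$ is bounded, so it is a $k$-solution for paths $3,\dots,N$ with a constant $k$. By \eqref{eq:close} and Chebyshev's inequality, both $\hat a^*$ and $\tilde a$ lie in $\Theta(n,k)$ outside an event of probability $\OO(1/N)$. By \eqref{eq:diam}, this set splits path 2 with probability $\OO(1/N)$. Neither event involves path 1. We may thus replace $\Delta_2$ by $Y_1^{[2]}(\tilde a)-Y_1^{[2]}(a)$ at a cost of $\OO(1/N)$.

Given the other paths, $\tilde a$ is fixed and $\ind_G\,\omega$ is a bounded function of $X_{t_1}^{[2]}$. By \eqref{eq:regret} and \eqref{eq:close}, the remaining expectation has modulus at most $C\E(\ind_G|\tilde a-a|^2)=\OO(1/N)$. All bounds are uniform in path 1, so conditioning on $U$ completes the proof.\qed

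\subsection*{A.3 Proof of Theorem \ref{thm:main}}
We locate quantiles by the following observation: if $\Pr(V\le y_-)<1-\alpha<\Pr(V\le y_+)$, then $y_-\le q(V)\le y_+$.

\begin{lemma}\label{lem:q}
Let $K\ge1$ and $0<\delta\le1/(18K^6)$. Let $U$ have a $K$-Lipschitz density $g\le K$ with $g(v)\ge1/K$, where $v=q(U)$. Let $W$ be a random variable.
\begin{enumerate}[(i)]
\item If $g(u)\E(W^2\mid U=u)\le K$ for almost all $u$, then $|q(U-\delta W)-v|\le9K^2\delta$.
\item Suppose that $(U,W)$ has a density $f$ with $f(u,w)\le p(w)$, $|\partial_uf(u,w)|\le p(w)$ and $\int(1+w^2)p(w)\,dw\le K$. Put $\mu=\int wf(v,w)\,dw/g(v)$. Then $|q(U-\delta W)-v+\delta\mu|\le6K^6\delta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The events $\{U-\delta W\le y\}$ and $\{U\le y\}$ differ only when $|U-y|\le\delta|W|$. By Chebyshev's inequality given $U$,
\begin{equation}\label{eq:cheb}
|\Pr(U-\delta W\le y)-\Pr(U\le y)|\le\int K\min\Big\{1,\frac{\delta^2}{(u-y)^2}\Big\}\,du=4K\delta.
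\end{equation}
Within $9K^2\delta$ of $v$ we have $g\ge1/(2K)$. So at $y_\pm=v\pm9K^2\delta$, the probability $\Pr(U\le y_\pm)$ lies above, respectively below, $1-\alpha$ by at least $4.5K\delta$. The observation applies.

(ii) For every $s$,
\[
\Pr(U-\delta W\le v+s)-(1-\alpha)=\int\!\!\int_v^{v+s+\delta w}f(u,w)\,du\,dw=g(v)(s+\delta\mu)+R,
\]
where $|R|\le\frac12\int(s+\delta w)^2p(w)\,dw\le K(s^2+\delta^2)$. Take $s=-\delta\mu\pm6K^6\delta^2$. As $|\mu|\le K^2$, we have $|s|\le2K^2\delta$ and $|R|\le5K^5\delta^2$. The term $g(v)(s+\delta\mu)$ has the chosen sign and modulus at least $6K^5\delta^2$. The observation applies again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\delta=N^{-1/2}$, so that $\hat U=U-\delta W$ and $\hat U^*=U-\delta W^*$. Integrating the bounds in (A6) over $w$ gives all hypotheses of Lemma \ref{lem:q} for large $N$, with $p=p_{0,N}+p_{1,N}$ and with $K$ independent of $N$.

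Part (i) of the lemma shows that $\Err_N$ and $\Err_N^*$ are $\OO(N^{-1/2})$. This implies (S1), because $\kappa$ is bounded away from zero.

For $W^*$ we have $-\delta\mu=\beta_N(v)$, so part (ii) of the lemma gives $\Err_N^*=\beta_N(v)+\OO(N^{-1})$. If $L=1$, then $\Delta=0$, and $\beta_N(v)=0$ by \eqref{eq:beta}.
\end{proof}

\subsection*{A.4 Proof of Theorem \ref{thm:growing}}
Parts (i) and (ii) follow from Theorem \ref{thm:mse} and the corresponding parts of Lemma \ref{lem:q}. Take $\delta=\sqrt{\kappa/N}$ in the first. Take $\delta=\delta_N^*$ in the second, where $\mu=0$ by \eqref{eq:beta}.

For (iii), let $g_N$ be the joint density from (ii) and $\delta=\delta_N^*$. Expanding it one order further gives
\[
\Pr(\hat U^*\le v)-(1-\alpha)=\frac{\delta^2}2\int w^2\partial_ug_N(v,w)\,dw+\OO(\delta^3)=\frac{\gamma_N}2+o(M/N).
\]
The density of $\hat U^*$ is at most $\int p_{0,N}\le C$, so $|\Err_N^*|\ge cM/N$ for large $N$. With $r=\sqrt{\kappa/N}$, the growth condition in (S3) reads $r=o(M/N+r^2)$. Since $r\to0$, it gives $r=o(M/N)$, and (i) completes the proof.\qed

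\section*{Appendix B: Details of the Counterexamples}
Here $\xi,\eta,B,B',S$ denote the vectors of the $N$ simulated values, and a bar denotes an average. In both examples $U=\xi_1$, $v=0$, and the regression errors are centred normal and independent of the regressors. Conditions (A1), (A2) and (A4) follow from the density of polynomials in Gaussian $\mathcal L^2$, the evident linear independence of the basis, and the law of large numbers.

\subsection*{B.1 The Example of Section 3.1}
The basis contains the constants, so the averaged scaled error is $-\sqrt N\bar B$. This is standard normal and independent of $U$, and hence satisfies (A6). Given $\xi$, the fitted value $\hat U$ is normal with mean $\xi_1$ and variance $H_{11}$. Put $t=N^{-5/12}$.

With probability at least $ct$, we have $0<\xi_1<t$ and $\sum_{i>1}\psi(\xi_i)^2\le CN$. On this event
\[
H_{11}\ge\frac{\psi(\xi_1)^2}{\sum_i\psi(\xi_i)^2}\ge\frac{N^{1/6}}{N^{1/6}+CN}\ge ct^2.
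\]
Hence $\Pr(U>0,\ \hat U\le-t)\ge c_1t$ for some $c_1\in(0,1)$.

The basis functions have fourth moments. By Chebyshev's inequality, the Gram matrix of paths $2,\dots,N$ has smallest eigenvalue at least $c$ with probability $1-\OO(1/N)$. Since always $H_{11}\le1$, we get $\E(H_{11}\mid\xi_1=u)\le C(1+u^2)/N$ for $u\le0$. The argument of \eqref{eq:cheb} then gives $\Pr(U\le y<\hat U)\le CN^{-1/2}$ for $y\le0$. At $y=-c_1t/2$ we obtain, for large $N$,
\[
\Pr(\hat U\le y)\ge\big(\tfrac12-\tfrac12c_1t\big)-CN^{-1/2}+c_1t>\tfrac12.
\]
Thus $q(\hat U)\le-c_1t/2$.

\subsection*{B.2 The Example of Section 3.2}
The true continuation value is $S$, which exceeds $Z_1$ almost surely. So there are no ties, and the true rule never exercises early. Let $Q$ be the projection onto the span of $\ind$ and $S$, and put $e=QB'$. LSM exercises on path $i$ exactly when $e_i\le-|\eta_i|^k$. If $J$ is the diagonal matrix of the indicators of these events, then
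\begin{equation}\label{eq:delta}
\Delta=d-J(I-Q)B',\qquad d_i=(-e_i-|\eta_i|^k)^+.
\end{equation}
Given $(\xi,\eta,B,e)$, the vector $J(I-Q)B'$ is centred normal with covariance at most $I$. Also $\|d\|\le\|e\|$, and $\|e\|^2$ is $\chi^2_2$ given $(\xi,\eta,B)$. Write $x^\circ=x-\bar x\ind$. The first row of $H$ is
\[
h=N^{-1}\ind+\xi_1^\circ\,\xi^\circ/\|\xi^\circ\|^2.
\]

\noindent\emph{The exercise bias.} By \eqref{eq:delta}, $\beta_N(u)=\E(h\cdot d\mid\xi_1=u)$. Given $(\xi,\eta,B)$, the variable $e_i$ is centred normal with variance $Q_{ii}\ge1/N$. Restricting to $e_i\le-2N^{-1/2}$ and $|\eta_i|^k\le N^{-1/2}$ gives $\E(d_i\mid\xi)\ge cN^{-1/2-1/(2k)}$.

For $|u|\le N^{-1/2}$ we have $\E\{(\xi_1^\circ)^2\mid\xi_1=u\}\le2/N$. Moreover, $\|\xi^\circ\|^2$ is at least the centred sum of squares of $\xi_2,\dots,\xi_N$, which is $\chi^2_{N-2}$. So the second term of $h$ contributes at most $\sqrt2\,\E(|\xi_1^\circ|/\|\xi^\circ\|\mid\xi_1=u)\le C/N$ in modulus. By continuity,
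\[
\beta_N(0)\ge cN^{-1/2-1/(2k)}-C/N.
\]
The claim follows from Theorem \ref{thm:main}(ii) once (A6) is checked.

\medskip\noindent\emph{Condition (A6).} Since $h\cdot\ind=1$,
\[
-W^*=\sqrt N\bar B+R,\qquad R=\sqrt N\,h\cdot V,\qquad V=B^\circ+B'+\Delta.
\]
Use the coordinates $u=\xi_1$ and $z=(\xi_2,\dots,\xi_N,S^\circ,B',\eta)$, with joint normal density $\pi(u,z)$. The standard normal variable $\sqrt N\bar B$ is independent of $(u,z)$. The vector $\Delta$ depends only on $z$, and $B^\circ=S^\circ-\xi^\circ$. So $V$ is affine in $u$, with $\|\partial_uV\|\le1$. With $\varphi$ the standard normal density, $(U,-W^*)$ has density $\int f(u,w,z)\,dz$, where $f=\pi(u,z)\varphi(w-R(u,z))$ is smooth in $u$.

For $m\le3$, each moment of the following variables stays bounded as $N\to\infty$.
\begin{enumerate}[(a)]
\item The score $\partial_u\log\pi=-u+B_1^\circ$. It is centred normal with variance at most $2$, and its $u$-derivative is $-2+1/N$.
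\item $\sqrt N\|\partial_u^mh\|$. Indeed, $\xi^\circ$ is affine in $u$ with speed at most $1$, the $m$th derivative of $x/\|x\|^2$ in a unit direction has norm $m!\,\|x\|^{-m-1}$, and $\|\xi^\circ\|^2$ is $\chi^2_{N-1}$.
\item $\partial_u^mR$. By \eqref{eq:delta}, $x\cdot V$ has bounded moments given $\xi$, for every unit vector $x$ that depends only on $\xi$. Now use (b) and the Leibniz rule.
\end{enumerate}
The ratio $\partial_u^mf/f$ is a fixed polynomial in $w-R$ and the $u$-derivatives of $R$ and $\log\pi$. Hence, for $m\le3$ and large $N$,
\[
\sup_w\iint|\partial_u^mf|\,du\,dz\le C,\qquad \iiint(1+w^4)|\partial_u^mf|\,du\,dz\,dw\le C.
\]
For $m\le2$, put $p_{m,N}(w)=\iint(|\partial_u^mf|+|\partial_u^{m+1}f|)\,du\,dz$. This is finite and at least $\int\sup_u|\partial_u^mf|\,dz$. We may therefore differentiate twice under the integral, and (A6) holds for $-W^*$. It then holds for $W=W^*$ as well.

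\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bauer, D., Bergmann, D., and Reuss, A. (2009), ``Solvency II and nested simulations: a least-squares Monte Carlo approach,'' preprint, Universit\"at Ulm.
\item Bellec, P. C., and Tsybakov, A. B. (2016), ``Bounds on the prediction error of penalized least squares estimators with convex penalty,'' arXiv:1609.06675.
\item Belomestny, D. (2011), ``Pricing Bermudan options by nonparametric regression: optimal rates of convergence for lower estimates,'' \emph{Finance and Stochastics}, 15, 655--683.
\item Broadie, M., Du, Y., and Moallemi, C. C. (2015), ``Risk estimation via regression,'' \emph{Operations Research}, 63, 1077--1097.
\item B\"uhlmann, P., and van de Geer, S. (2011), \emph{Statistics for High-Dimensional Data}, Springer.
\item Chen, J., Sit, T., and Wong, H. Y. (2019), ``Simulation-based Value-at-Risk for nonlinear portfolios,'' arXiv:1904.09088.
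\item Cl\'ement, E., Lamberton, D., and Protter, P. (2002), ``An analysis of a least squares regression method for American option pricing,'' \emph{Finance and Stochastics}, 6, 449--471.
\item Giles, M. B., and Haji-Ali, A.-L. (2019), ``Multilevel nested simulation for efficient risk estimation,'' \emph{SIAM/ASA Journal on Uncertainty Quantification}, 7, 497--525.
\item Gordy, M. B., and Juneja, S. (2010), ``Nested simulation in portfolio risk measurement,'' \emph{Management Science}, 56, 1833--1848.
\item Gouri\'eroux, C., Laurent, J.-P., and Scaillet, O. (2000), ``Sensitivity analysis of values at risk,'' \emph{Journal of Empirical Finance}, 7, 225--245.
\item Hong, L. J. (2009), ``Estimating quantile sensitivities,'' \emph{Operations Research}, 57, 118--130.
\item Longstaff, F. A., and Schwartz, E. S. (2001), ``Valuing American options by simulation: a simple least-squares approach,'' \emph{Review of Financial Studies}, 14, 113--147.
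\item Tibshirani, R. (1996), ``Regression shrinkage and selection via the lasso,'' \emph{Journal of the Royal Statistical Society, Series B}, 58, 267--288.
\item van der Vaart, A. W., and Wellner, J. A. (1996), \emph{Weak Convergence and Empirical Processes}, Springer.
\item Woo, J., Liu, C., and Choi, J. (2018), ``Leave-one-out least squares Monte Carlo algorithm for pricing Bermudan options,'' arXiv:1810.02071.
\end{list}
\end{document}
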